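\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{\alph{enumi})}

\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Prob}{\mathbb{P}}

\title{Entrainment and synchrony in a collection of interacting pacer cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Beersma, Broer, Efstathiou, Gargar and Hoveijn modelled a pacer cell of the circadian clock by a circle map. They conjectured that a collection of entrained cells stays entrained under weak interaction, and they proposed to study the collection without a Zeitgeber. We treat both problems for $N$ cells that differ only in intrinsic period and are coupled, with strength $\kappa$, through the fraction of active cells.

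With a periodic Zeitgeber we take random periods and onsets of activity in a daily window. The sign of one explicit function of $\kappa$ then decides whether a large collection is entrained. If the uncoupled onsets are spread more widely than the phase delay of the first cell, exact entrainment is lost already at $\kappa$ of order $1/N$. We find the limit law of this transition, and an example in which stronger coupling restores entrainment. For weak coupling the remaining fluctuations are only $\cO(\kappa\log N/N)$.

Without a Zeitgeber we assume nonresonant periods and a phase delay that is zero or below an explicit bound depending on the collection. Then the cells can share a mean period only by becoming active at exactly the same instants. They do so from every initial state, in finite time, if consecutive periods differ by less than the phase advance due to one cell.
\end{abstract}

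\section{Introduction}

\subsection*{Setting of the problem}
The circadian clock of a mammal is a population of thousands of neurons with different intrinsic periods. In the model of \cite{bbhd}, which goes back to Enright \cite{enr}, each such \emph{pacer cell} is either active or inactive. A stimulus postpones the end of its activity and brings the next start forward. The stimulus comes from the other cells and from an external \emph{Zeitgeber}, such as daylight.

Beersma, Broer, Efstathiou, Gargar and Hoveijn \cite{bbegh} analysed one cell under a prescribed periodic stimulus. They obtained a circle map with Arnol'd tongues, and the cell is entrained when its parameters lie in the main tongue. Their stated goal, however, was the interacting collection. They conjectured that cells in the main tongue remain entrained if the interaction is weak enough. They also asked about nearly identical cells that interact without a Zeitgeber. We know of no rigorous result on either problem.

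The closest earlier work concerns integrate-and-fire oscillators. Mirollo and Strogatz \cite{ms} proved that identical leaky oscillators synchronize from almost every state; see \cite{ok} for recent work on identical oscillators. Bottani \cite{bot} observed that unequal periods make oscillators meet, after which they may stay in one avalanche. Senn and Urbanczik \cite{su} proved that sufficiently similar nonleaky oscillators with generic parameters synchronize from every state. Akhmet \cite{akh} obtained local results for nonidentical leaky oscillators. In these models a received pulse is stored in the state of the oscillator. A pacer cell responds only at its two transitions, and only to the cells that are active at that moment, so these results do not apply. For smooth models of the circadian clock, the effect of coupling on entrainment is studied in \cite{bgh}.

\subsection*{Main questions}
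We study the finite collection itself, without averaging or a continuum limit, and ask the following.
\begin{enumerate}
\item[1.] For which coupling strengths is a collection of individually entrained cells entrained?
\item[2.] When does the collection produce a common rhythm on its own, and does this depend on the initial state?
\end{enumerate}
As in \cite{bbegh}, \emph{entrainment} means that the onset times of activity have exactly the period of the Zeitgeber. The first question thus concerns fixed points of a discontinuous map in $N$ dimensions. The second concerns the global dynamics of an autonomous system.

\subsection*{Summary of results}
Throughout, the coupling is all-to-all and the cells differ only in intrinsic period.

For the first question the periods are random and the onsets lie in a daily window, which contains the stable state of the uncoupled cells. Theorem \ref{the:ent} compares the spread of the onsets with the phase delay of the earliest cell. If the spread is smaller, then with high probability all orbits in the window converge to an entrained state. If it is larger, an entrained state exists with probability at most $3e^{-c\kappa N}$. When $\kappa N\to\lambda$, the probability tends to $e^{-J\lambda}$ for an explicit $J$.

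This settles the conjecture in our setting. It holds for each fixed collection with generic periods, but not for all periods (remark \ref{rem:fixed}). For widely spread onsets it fails for large collections at every fixed small $\kappa>0$. In the example of section \ref{sec:ex}, a large collection needs sufficiently \emph{strong} interaction to be entrained. On the other hand, the conjecture holds uniformly in $N$ if fluctuations of size $\kappa\log N/N$ are tolerated (theorem \ref{the:jit}).

For the second question we assume nonresonant periods and zero or small phase delay. By theorem \ref{the:dark}, every orbit either ends in \emph{unison}, with all cells starting simultaneously, or the fastest and slowest cells drift apart at a positive rate. This gives the exact condition for a common mean period to be possible. If consecutive periods differ by less than the advance due to one cell, every orbit ends in unison. The total spread of periods that this allows does not shrink with $N$, and the condition is sharp for equally spaced periods. The proof rests on a maximum principle for cycle lengths. A collection in unison follows exactly the circle map of \cite{bbegh}.

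\section{Biological model}
An isolated cell is active for a time $\alpha$ and then rests until its intrinsic period $\tau$ has elapsed. We call the start of activity the \emph{onset} and its end the \emph{offset}. A stimulus acts in two ways \cite{bbegh}. At time $\alpha$ after its onset the cell \emph{reads} the stimulus once, and prolongs its activity and its cycle by $\eps$ times the value read. This is the phase delay. While resting, the cell becomes active as soon as its remaining rest time is at most $\eta$ times the present stimulus. This is the phase advance.

In \cite{bbegh} the stimulus is a given function, which may stand for light or for the activity of other cells. We add the two contributions. A cell receives the stimulus $Z(t)+\kappa m/N$, where $Z$ is the Zeitgeber and $m$ is the number of other active cells. An onset raises the stimulus of all other cells and may trigger further onsets at the same instant. A maximal group of simultaneous onsets is an \emph{avalanche}.

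\section{Mathematical model}

\begin{definition}\label{def:col}
A collection consists of $N\ge2$ cells with common parameters $\eps,\eta\ge0$ and $\alpha>0$, and with periods $\alpha+\eta<\tau_1<\dots<\tau_N$. The Zeitgeber $Z\ge0$ is $C^1$ and $1$-periodic, with $\max(\eps,\eta)|Z'|<1$. The coupling strength $\kappa\ge0$ satisfies $\max Z+\kappa\le1$.
\end{definition}

The advance and the delay due to one active cell are
\[
h=\eta\kappa/N,\qquad k=\eps\kappa/N .
\]
We also put
\[
U(t)=t+\eta Z(t),\qquad V(t)=t+\eps Z(t+\alpha),\qquad H=U+1-V .
\]
Both $U$ and $V$ are increasing diffeomorphisms. The single cell map of \cite{bbegh} is $F_\tau(t)=U^{-1}(V(t)+\tau)$. A single cell is entrained with onset $t$ when $\tau=H(t)$, and this state is stable when $H'(t)>0$.

\textbf{Evolution law.} Suppose that cell $i$ has an onset at time $s$ and finds $m$ other cells active at its reading time $s+\alpha$. Put
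\begin{equation}\label{eq:law}
d=V(s)+km,\qquad T=d+\tau_i .
\end{equation}
Its offset is at $d+\alpha$. Its next onset is at the first time $t$ with
\begin{equation}\label{eq:fire}
U(t)+h\,a\ge T,
\end{equation}
where $a$ is the current number of active cells. We call $T$ its \emph{threshold}. Since $\tau_i>\alpha+\eta$, the threshold is reached only after the offset.

If events coincide, previously scheduled offsets come first. Next come the readings, followed at once by the offset if the delay is zero. Onsets come last, one at a time in the order of the thresholds, with ties resolved by the cell index. Each onset increases $a$ by one. The left side of \eqref{eq:fire} is the same for all resting cells, so the next onset always belongs to a cell with the smallest threshold.

An \emph{initial state} lists the latest onset $s_i\le0$ of each cell, together with the number read if the reading has already occurred. It determines an orbit for all $t\ge0$.

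\textbf{Dynamical system.} For the study of entrainment we use an interval that contains the stable onset times of the uncoupled cells.

\begin{definition}\label{def:win}
An interval $I=[t_-,t_+]$ is a \emph{window} for periods in $[\tau_-,\tau_+]$ and couplings in $[0,\bar\kappa]$ if
\begin{enumerate}
\item $H'(t)>0$ and $\eps Z(t+\alpha)>0$ for $t\in I$,
\item $|I|<\alpha$ and $|I|+\alpha+\eps+\eta<1$,
\item $H(t_-)<\tau_-$ and $\tau_++\eps\bar\kappa<H(t_+)$.
\end{enumerate}
\end{definition}

By b), all onsets of a day precede all readings, and all activity ends before the next window. We write $H^{-1}$ for the inverse of $H|_I$. For $T\in\mathbb R^N$ define
\[
Q_i(T)=\max_{l:\,T_l\le T_i}\bigl(T_l-h\,\#\{j:T_j<T_l\}\bigr).
\]
All proofs are given in the appendix.

\begin{proposition}[Day map]\label{pro:day}
Let $I$ be a window. If the cells have onsets $s\in I^N$, their next onsets are $1+s_i'$, where $s'=\cF(s)\in I^N$ is given by
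\begin{equation}\label{eq:day}
U(s_i')+1=Q_i(T),\qquad T_i=d_i+\tau_i,\qquad d_i=V(s_i)+km_i,
\end{equation}
with $m_i=N-1-\#\{l:d_l\le s_i\}$. If the $m_i$ are replaced by constants in $[0,N-1]$, the resulting map of $I^N$ preserves the coordinatewise order and is a contraction for the distance $\max_i|U(s_i)-U(\tilde s_i)|$.
\end{proposition}

Since $d_l>s_l$, the $m_i$ are determined one after another in the order of the $s_i$. An \emph{entrained state} is a fixed point of the day map $\cF$.

\section{Analysis of the mathematical model}

\subsection{Entrained states}
Entrained states can be constructed cell by cell. Set $s_0=t_-$. Given $s_l$ and $d_l$ for $1\le l<j$, define on $[s_{j-1},t_+]$ the strictly increasing function
\[
\Theta_j(t)=H(t)+h(j-1)-k\bigl(N-1-\#\{l<j:d_l\le t\}\bigr).
\]
If $\tau_j\le\Theta_j(s_{j-1})$, put $s_j=s_{j-1}$. Otherwise solve $\Theta_j(s_j)=\tau_j$. In both cases put
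\[
d_j=V(s_j)+k\bigl(N-1-\#\{l<j:d_l\le s_j\}\bigr).
\]
Because $\Theta_j(t_+)>\tau_j$, the construction can fail only if $\Theta_j$ jumps over $\tau_j$. We call the intervals $[\Theta_j(d-),\Theta_j(d))$ with $d\in(s_{j-1},t_+]$ \emph{forbidden} at step $j$.

\begin{lemma}[Fixed points]\label{lem:fix}
An entrained state exists if and only if no $\tau_j$ is forbidden at step $j$. It is then unique and given by the construction. It is locally attracting if no $s_j$ equals a $d_l$.
\end{lemma}

A cell with a forbidden period would have to read just as another cell stops. If it reads slightly earlier, the extra delay pushes it past that offset. If it reads slightly later, it drifts back. For a single variable this mechanism is familiar from discontinuous contractions of an interval \cite{kee}.

For small $\kappa$, the interval caused by cell $l$ lies within $\cO(\kappa)$ of $\phi(\tau_l)$, where
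\[
\phi(\tau)=H\bigl(\min\{V(H^{-1}(\tau)),\,t_+\}\bigr);
\]
see \eqref{eq:near} in the appendix.

\begin{remark}\label{rem:fixed}
Fix a collection with $\phi(\tau_l)\ne\tau_j$ for all $l,j$. By the lemma it has an attracting entrained state for all sufficiently small $\kappa$, as conjectured.

This condition cannot simply be dropped. Take $N=2$, $Z=\frac12+\frac14\sin2\pi t$, $\alpha=\frac12$, $\eps=\frac15$ and $\eta=0$, so that $H=0.9+0.05\sin2\pi t$. Choose $t_1$ with $t_2=V(t_1)$ slightly below $\frac14$, and let $\tau_i=H(t_i)$. Then $[0.1,t_+]$ with $t_2<t_+<\frac14$ is a window for small couplings. The construction gives
\[
H(d_1)-\tau_2=kH'(t_2)\bigl(1+V'(t_1)/H'(t_1)\bigr)+o(k).
\]
If $t_2$ is close enough to $\frac14$, this lies in $(0,k)$ for all small $\kappa>0$. Hence $\tau_2$ is forbidden, however weak the interaction.
\end{remark}

\subsection{Large collections}
Fix $Z,\eps,\eta,\alpha$ and a window as in definition \ref{def:win}, with $\tau_->\alpha+\eta$ and $\max Z+\bar\kappa\le1$. Draw $N$ periods independently from a density $g$ that is continuous and positive on $[\tau_-,\tau_+]$ and zero elsewhere. Let $G$ be its distribution function. For $\kappa\in[0,\bar\kappa]$ put
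\begin{gather*}
s^-=H^{-1}(\tau_-+\eps\kappa),\qquad
s^+=H^{-1}\Bigl(\max_{\tau_-\le\tau\le\tau_+}\bigl(\tau-\eta\kappa G(\tau)\bigr)+\eps\kappa\Bigr),\\
\Phi(\kappa)=s^+-s^--\eps\bigl(Z(s^-+\alpha)+\kappa\bigr).
\end{gather*}
Here $s^-$ and $s^+$ are the first and last onset of a large collection in which every cell reads all others as active. Thus $\Phi$ is the spread of these onsets minus the delay of the first cell.

\begin{theorem}[Entrainment of a large collection]\label{the:ent}
For every $\Phi_0>0$ there is $c>0$, independent of $N$ and $\kappa\in[0,\bar\kappa]$, such that the following hold.
\begin{enumerate}
\item If $\Phi(\kappa)\le-\Phi_0$, then with probability at least $1-2e^{-cN}$ there is an entrained state that attracts all of $I^N$.
\item If $\Phi(\kappa)\ge\Phi_0$, then an entrained state exists in $I^N$ with probability at most $3e^{-c\kappa N}$.
\end{enumerate}
Furthermore, whatever the sign of $\Phi$:
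\begin{enumerate}
\item[c)] If $N\to\infty$ and $\kappa N\to\lambda\in[0,\infty)$, the probability that an entrained state exists in $I^N$ tends to $e^{-J\lambda}$, where
\[
J=\eps\int_{\tau_-}^{\tau_+}g(\tau)\,g(\phi(\tau))\,d\tau .
\]
We have $J>0$ if and only if $\Phi(0)>0$.
\end{enumerate}
\end{theorem}

Parts a) and b) do not require weak coupling. Even without an entrained state, each cell has one onset per day, by proposition \ref{pro:day}. For weak coupling these onsets are very nearly periodic.

\begin{theorem}[Size of the fluctuations]\label{the:jit}
In the same setting there are $\kappa_0,C>0$, independent of $N$, such that the following holds with probability at least $1-1/N$. For all $\kappa\le\kappa_0$, every orbit $s(n)=\cF^n(s)$ in $I^N$ and every cell $i$,
\[
\limsup_{n\to\infty}s_i(n)-\liminf_{n\to\infty}s_i(n)\le C\kappa\,\frac{\log N}{N}.
\]
\end{theorem}

\subsection{Synchrony without a Zeitgeber}
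We return to arbitrary fixed periods and no longer assume a window. An orbit \emph{ends in unison} if from some time on every avalanche contains all $N$ cells.

\begin{proposition}[Unison]\label{pro:uni}
\leavevmode
\begin{enumerate}
\item For any $Z$ and $\eps$, an orbit that ends in unison exists if and only if
\begin{equation}\label{eq:maj}
\tau_j-\tau_1\le h(j-1)\qquad(2\le j\le N).
\end{equation}
The common onsets then follow the single cell map $F_\tau$ with $\tau=\tau_1+k(N-1)$.
\item Let $Z=0$ and let the inequalities \eqref{eq:maj} be strict. If all cells have an onset in one time interval of length $w<\min(\alpha,\tau_1-\alpha-\eta)$ after time $0$, then the orbit ends in unison.
\end{enumerate}
\end{proposition}

Conditions like \eqref{eq:maj} are familiar for avalanches, see \cite{bot} and the fibre bundles of \cite{dan}. The difficulty lies in arbitrary initial states, where activity may be spread around the whole cycle. Put
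\[
\delta=\min\bigl\{|\tau_j-\tau_i-rh|: i<j,\ r=0,1,\dots,N-1\bigr\}.
\]
We call the periods \emph{nonresonant} if $\delta>0$. This excludes only finitely many hyperplanes. Let $X_i(t)$ be the number of onsets of cell $i$ in $[0,t]$.

\begin{theorem}[Unison or drift]\label{the:dark}
Let $Z=0$ and $h>0$. Suppose that the periods are nonresonant and that $0\le\eps\kappa\le\delta/2$.
\begin{enumerate}
\item Every orbit either ends in unison or satisfies
\[
\liminf_{t\to\infty}\frac{X_1(t)-X_N(t)}{t}>0 .
\]
In particular, an orbit on which all cells have the same mean period exists if and only if \eqref{eq:maj} holds.
\item If $\tau_{i+1}-\tau_i<h$ for all $i$, then every orbit ends in unison. It does so before time $CN^6\tau_N^2/\delta$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $\tau_2-\tau_1$ is the largest gap. Then, for nonresonant periods, the condition in b) is equivalent to \eqref{eq:maj}. Under the hypotheses of the theorem, either every orbit ends in unison or none has a common mean period. For equally spaced periods the dividing line is $\tau_N-\tau_1=\eta\kappa(1-1/N)$.
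\end{remark}

\subsection{Examples}\label{sec:ex}
\textbf{Loss and return of entrainment.} Take $Z=\frac14(1+\sin2\pi t)$, $\alpha=\frac12$ and $\eps=\eta=0.1$, with periods uniform on $[0.97,0.99]$. Then $H=1+0.05\sin2\pi t$, and $[-0.14,0.14]$ is a window for $\bar\kappa=0.4$. For $\kappa\le0.2$ we find
\[
\Phi(\kappa)=\frac{\arcsin(0.6-2\kappa)-\arcsin0.2}{2\pi}-0.04-0.05\kappa .
\]
This function is decreasing and vanishes at $\kappa_c\approx0.071$. For $\kappa\ge0.2$ we have $s^+=s^-$, so $\Phi<0$. With probability tending to one as $N\to\infty$, an entrained state therefore exists for $\kappa=o(1/N)$, does not exist for fixed $\kappa\in(0,\kappa_c)$, and exists again for fixed $\kappa\in(\kappa_c,0.4]$.

\textbf{A large delay can prevent unison.} Take $Z=0$, $N=4$, $\kappa=1$, $\alpha=0.9$, $\eps=0.8$ and $\eta=0.04$, with any periods in $(1,1.01)$. Then $h=0.01$ and $k=0.2$, so all gaps are below $h$. Let cells $1,2$ start at time $0$ and cells $3,4$ at time $y\in[0.2,0.61)$. Each pair stays together.

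The first pair reads $m=3$ and stops at $1.5$. The second reads $m=3$ if $y<0.6$ and $m=1$ otherwise, and stops no earlier than $1.7$. Each pair starts again while the other is active. The new lag is $y+\tau_3-\tau_1$ if $y<0.6$, and $y+\tau_3-\tau_1-0.4$ otherwise. It lies in $[0.2,0.61)$ again. The pairs thus neither merge nor drift apart, so both parts of theorem \ref{the:dark} need some restriction on $\eps$.

\section{Discussion and conclusion}

\subsection*{Entrainment}
The two interactions have different effects. Within a window, phase advance alone gives a contraction. Phase delay creates a forbidden interval of periods for each offset that falls among the readings. Each interval has length $\eps\kappa/N$. When $\Phi>0$ there are of order $N$ such intervals and $N$ periods that must avoid them, which explains the scale $\kappa N$ in theorem \ref{the:ent}. The effect comes from the rule that a cell reads the stimulus only once. At weak coupling it destroys exact periodicity but, by theorem \ref{the:jit}, leaves a very precise clock.

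\subsection*{Synchronization}
Under the hypotheses of theorem \ref{the:dark} b), the collection needs neither a Zeitgeber nor a favourable initial state to become rhythmic. Once in unison it stays so when a Zeitgeber is switched on, and it then acts as one pacer cell. The tongues and ranges of entrainment found in \cite{bbegh} apply to it without approximation. Its period is set by the fastest cell.

\subsection*{Future directions}
The bound on the delay in theorem \ref{the:dark} shrinks as the collection grows. For larger delays we have only proposition \ref{pro:uni} b) and the second example. We do not know whether a condition $\eps\le c\eta$ with $c$ independent of $N$ would suffice. The results also leave open cells that differ in $\eps$, $\eta$ or $\alpha$, sparse networks, and the size of the fluctuations when $\Phi>0$ and the coupling is not weak.

\appendix
\section{Proofs}

\subsection{The day map and its fixed points}
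We first record that
\begin{equation}\label{eq:Q}
Q_i(T)\le u\iff
\begin{array}{l}\text{there are distinct cells }i_1,\dots,i_r=i\\
\text{with }T_{i_l}\le u+h(l-1)\text{ for all }l.\end{array}
\end{equation}
For the forward implication, list the cells by increasing threshold. Conversely, given such a sequence, the $l$-th smallest threshold is at most $u+h(l-1)$ for $l\le r$. The same holds for $l>r$ as long as that threshold is at most $T_i$. This gives $Q_i(T)\le u$.

By \eqref{eq:Q}, $Q$ preserves order. It also commutes with adding a constant to all coordinates. Hence it is nonexpansive in the maximum norm, as in \cite{ct}.

\begin{proof}[Proof of proposition \ref{pro:day}]
Condition c) of definition \ref{def:win} gives $U(t_-)+1<T_i<U(t_+)+1$. All offsets occur by time $t_++\alpha+\eps$. Up to that time $U(t)+ha\le t+\eta<t_-+1<T_i$, so there is no new onset. Since $|I|<\alpha$, the formula for $m_i$ follows.

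After the last offset we have $a=0$ until the first new onset. So all new onsets lie in $1+I$, and no offset occurs among them. The cell with the $j$-th smallest threshold $T_{(j)}$ starts at the first time, not before its predecessor, at which $U(t)+h(j-1)\ge T_{(j)}$. This is \eqref{eq:day}. The last claim follows from the properties of $Q$ and from $0<V'/U'=1-H'/U'<1$ on the compact interval $I$.
\end{proof}

Comparing a cell with the first cell of its avalanche, we can also write \eqref{eq:day} as
\begin{equation}\label{eq:r}
U(s_i')+1=V(s_i)+\tau_i+km_i-hr_i,\qquad
\#\{l:s_l'<s_i'\}\le r_i\le\#\{l:s_l'\le s_i'\},
\end{equation}
with real numbers $r_i$.

\begin{proof}[Proof of lemma \ref{lem:fix}]
At a fixed point, \eqref{eq:r} reads $\tau_i=H(s_i)+hr_i-km_i$. If $s_i<s_j$, then $r_i\le r_j$ and $m_i\ge m_j$, so $\tau_i<\tau_j$. Hence $s_1\le\dots\le s_N$. Cells with equal onsets have equal $d$, so cell $j$ is the $j$-th to start. Moreover $d_l>s_l\ge s_j$ for $l\ge j$. Therefore
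\begin{equation}\label{eq:T}
T_j-h(j-1)=U(s_j)+1+\tau_j-\Theta_j(s_j).
\end{equation}
If cell $j$ begins an avalanche, this gives $\tau_j=\Theta_j(s_j)$. Otherwise $s_j=s_{j-1}$ and $\tau_j\le\Theta_j(s_{j-1})$. So the construction succeeds and yields this fixed point.

Conversely, suppose that the construction succeeds. Note that $s_1>s_0$, since $\tau_1>H(t_-)$. Again \eqref{eq:T} holds. Thus $T_j-h(j-1)\le U(s_j)+1$, with equality if $s_j>s_{j-1}$, and in that case $T_j>T_{j-1}$ for $j\ge2$. If $s_j=s_{j-1}$, then $T_j-T_{j-1}=\tau_j-\tau_{j-1}>0$. Hence
\[
Q_j(T)=\max_{l\le j}\bigl(T_l-h(l-1)\bigr)=U(s_j)+1,
\]
and $s$ is a fixed point. If no $s_j$ equals a $d_l$, the $m_j$ are constant near $s$, and proposition \ref{pro:day} gives attraction.
\end{proof}

As long as the construction succeeds, we have
\begin{equation}\label{eq:two}
\tau_j-h(j-1)+km_j\le H(s_j)\le\tau_j+\eps\kappa .
\end{equation}
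The left inequality is $\tau_j\le\Theta_j(s_j)$. For the right one use $\tau_l=\Theta_l(s_l)$, where $l\le j$ is the first index with $s_l=s_j$. In particular, uniformly in $N$,
\begin{equation}\label{eq:near}
s_j=H^{-1}(\tau_j)+\cO(\kappa),\qquad d_j=V(H^{-1}(\tau_j))+\cO(\kappa),\qquad\Theta_j=H+\cO(\kappa).
\end{equation}

\subsection{Random periods}
Let $G_N$ be the empirical distribution function of the periods, and let $\mathcal A_\gamma$ be the event $\sup|G_N-G|\le\gamma$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{mas} states that $\Prob(\mathcal A_\gamma)\ge1-2e^{-2\gamma^2N}$. On $\mathcal A_\gamma$ we have $1/N\le2\gamma$ and $|G(\tau_j)-j/N|\le\gamma$. Also, every point of $[\tau_-,\tau_+]$ is then within $\cO(\gamma)$ of some $\tau_j$.

\begin{proof}[Proof of theorem \ref{the:ent}]
\emph{Part a).} Let $\bar\cF$ be the map \eqref{eq:day} with all $m_i=N-1$. It is an order preserving contraction. The computation in the proof of lemma \ref{lem:fix} shows that its fixed point is
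\[
\bar s_j=H^{-1}\Bigl(k(N-1)+\max_{l\le j}\bigl(\tau_l-h(l-1)\bigr)\Bigr).
\]
On $\mathcal A_\gamma$ we have $\bar s_1=s^-+\cO(\gamma)$ and $\bar s_N=s^++\cO(\gamma)$. For $\gamma$ small in terms of $\Phi_0$ it follows that
\begin{equation}\label{eq:narrow}
\bar s_N<V(\bar s_1)+k(N-1).
\end{equation}

Take any $s\in I^N$. Since $\cF\le\bar\cF$ and $\bar\cF$ preserves order, $\cF^n(s)\le\bar\cF^n(s)\to\bar s$. For a lower bound, note that a cell with the smallest $d_i$ has $m_i=N-1$. So every $d_i$ is at least $V(\min s)+k(N-1)$, and
\[
\min\cF(s)\ge F_\tau(\min s)-1,\qquad\tau=\tau_1+k(N-1).
\]
The map $F_\tau-1$ is increasing, and its iterates on $I$ converge to $\bar s_1$. Thus the onsets eventually lie in any given neighbourhood of $[\bar s_1,\bar s_N]$. By \eqref{eq:narrow}, eventually every $d_l$ exceeds every $s_i$. From then on the orbit follows $\bar\cF$ and converges to $\bar s$. By \eqref{eq:narrow} again, $\bar s$ is fixed by $\cF$.

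\emph{Removing the forbidden intervals.} The vector $p=(G(\tau_j))_j$ is uniformly distributed on the simplex $\Sigma=\{0<p_1<\dots<p_N<1\}$. Let $\cE\subset\Sigma$ be the set on which an entrained state exists. The union $B_j$ of the intervals forbidden at step $j$ depends only on $\tau_1,\dots,\tau_{j-1}$ and lies above $\tau_{j-1}$. On $\cE$ define
\[
q_j=q_{j-1}+\int_{(\tau_{j-1},\tau_j]\setminus B_j}g,\qquad q_0=0,\quad\tau_0=\tau_- .
\]
Fix $p_1,\dots,p_{j-1}$. Then $p_j\mapsto q_j$ is a piecewise translation. Up to finitely many points it maps the allowed values of $p_j$ bijectively onto $(q_{j-1},1-\beta_j)$, where
\[
\beta_j=p_{j-1}-q_{j-1}+\int_{B_j}g,\qquad p_0=0 .
\]
By Fubini's theorem, $p\mapsto q$ is a volume preserving injection of $\cE$ into $\Sigma$, up to null sets. Put $\beta=p_N-q_N$. Since $q_N<1-\beta$, we obtain for $0\le x\le1$
\begin{equation}\label{eq:vol}
\Prob(\cE\cap\{\beta\ge x\})\le(1-x)^N .
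\end{equation}

If $d_l\le s_N$, then $d_l\in(s_{j-1},s_j]$ for exactly one $j$, and $j>l$. Cell $l$ then contributes an interval of length $k$ to $B_j\cap(\tau_{j-1},\tau_j]$. These intervals are disjoint, equal $d_l$ giving adjacent intervals, and $\beta$ is the integral of $g$ over their union.

\emph{Part b).} Consider $\cE\cap\mathcal A_\gamma$ and let $M=\#\{l:d_l\le s_N\}$. Suppose that $M\le\gamma N$. Then all $m_j\ge N-1-\gamma N$, and the left half of \eqref{eq:two} gives $s_N\ge s^+-\cO(\gamma)$. For $l\le\gamma N+1$ we have $\tau_l\le\tau_-+\cO(\gamma)$, and the right half gives
\[
d_l\le V(s^-)+\eps\kappa+\cO(\gamma)=s^+-\Phi(\kappa)+\cO(\gamma).
\]
For $\gamma$ small in terms of $\Phi_0$, all these $d_l$ are below $s_N$, a contradiction. Hence $M>\gamma N$ and $\beta\ge\gamma\eps\kappa\min_{[\tau_-,\tau_+]}g$. Now \eqref{eq:vol} gives $\Prob(\cE)\le e^{-c'\kappa N}+2e^{-2\gamma^2N}$. This proves b), because $\kappa\le1$.

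\emph{Part c).} Take $\gamma=N^{-1/3}$, so that $\Prob(\mathcal A_\gamma)\to1$. By \eqref{eq:near}, an interval contributed by cell $l$ lies within $\cO(\kappa)$ of $\phi(\tau_l)$. The function $\phi$ is continuous, satisfies $\phi(\tau)>\tau$, and takes the value $\tau_+$ at most once. So $g\circ\phi$ is bounded and has at most one discontinuity.

On $\cE\cap\mathcal A_\gamma$ we have $H(s_N)=\tau_++o(1)$. Hence, apart from $o(N)$ indices, $d_l\le s_N$ holds exactly when $\phi(\tau_l)<\tau_+$. Uniformly on this event,
\[
\beta=k\Bigl(\sum_lg(\phi(\tau_l))+o(N)\Bigr)=\kappa(J+o(1)).
\]
By \eqref{eq:vol}, $\limsup\Prob(\cE)\le e^{-J\lambda}$.

For the lower bound, take $q$ uniform on $\Sigma$ and recover $p_1,p_2,\dots$ in turn. Almost surely this succeeds unless $q_j\ge1-\beta_j$ at some step. The number $\beta_j$ is the integral of $g$ over at most one interval of length $k$ for each $l<j$. In particular $0\le p_l-q_l\le\eps\kappa\max g$. So the interval of cell $l$ lies within $\cO(\kappa)$ of $\phi(G^{-1}(q_l))$. With probability tending to one, the empirical distribution function of $q$ is within $\gamma$ of the uniform one. Then $\beta_j\le\kappa(J+o(1))$, uniformly in $j$. Since volume is preserved,
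\[
\Prob(\cE)\ge\Prob\bigl(q_N<1-\kappa(J+o(1))\bigr)-o(1)\to e^{-J\lambda}.
\]
Finally, $J>0$ is equivalent to $\phi(\tau_-)<\tau_+$, that is, to $\Phi(0)>0$.
\end{proof}

\begin{proof}[Proof of theorem \ref{the:jit}]
Cover $[\tau_-,\tau_+]$ by intervals of length $\log N/N$ and apply the Chernoff bound to each. This gives $C_0$ such that, with probability at least $1-1/N$, every interval of length $x\ge\log N/N$ contains at most $C_0Nx$ periods. We work on this event.

Fix an orbit. Let $S_i$ be the closed interval between the lower and upper limits of $s_i(n)$, and let $D_i$ be the corresponding interval for $d_i(n)$. Let $\Lambda\ge2$ be a constant chosen below. Call $\ell$ \emph{good} if these $2N$ intervals have length at most $\ell$, and every closed interval of length $\ell$ meets at most $\Lambda N\ell$ of them. Then $\ell=1$ is good. In what follows $\kappa\Lambda$ is small, and implied constants do not depend on $\Lambda$.

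Let $\ell$ be good and choose $t_i\in S_i$. Let $\nu(t)$ and $\omega(t)$ count the $S_l$ and the $D_l$, respectively, that lie entirely to the left of $t$. On late days, only intervals that meet $S_i$ can be counted differently in \eqref{eq:r}. Hence
\[
r_i=\nu(t_i)+\cO(\Lambda N\ell),\qquad m_i=N-1-\omega(t_i)+\cO(\Lambda N\ell).
\]
So $U(s_i(n))$ eventually follows a fixed contraction, with an error $\cO(\kappa\Lambda\ell)$ at each step. It follows that
\begin{equation}\label{eq:len}
|S_i|,\,|D_i|=\cO(\kappa\Lambda\ell),
\end{equation}
and that
\begin{align*}
\tau_i&=H(t_i)+h\nu(t_i)-k(N-1-\omega(t_i))+\cO(\kappa\Lambda\ell),\\
d&=V(t_i)+k(N-1-\omega(t_i))+\cO(\kappa\Lambda\ell)\qquad(d\in D_i).
\end{align*}
Over a distance $x$, the functions $\nu$ and $\omega$ vary by at most $\Lambda N(x+\ell)$.

Now take an interval of length $\ell/2$. If $S_i$ and $S_j$ meet it, then $|t_i-t_j|=\cO(\ell)$. If $D_i$ and $D_j$ meet it, then
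\[
(\min V')\,|t_i-t_j|\le\cO(\ell)+\eps\kappa\Lambda(|t_i-t_j|+\ell),
\]
so again $|t_i-t_j|=\cO(\ell)$. In both cases $|\tau_i-\tau_j|\le C_1\ell$, with $C_1\ge1$ independent of $\Lambda$. For $\ell\ge\log N/N$, the interval therefore meets at most $2C_0C_1N\ell$ of the $2N$ intervals.

Choose $\Lambda=\max(2,4C_0C_1)$, and then $\kappa_0$ so small that the estimates above hold and the lengths in \eqref{eq:len} are at most $\ell/2$. Then $\ell/2$ is good whenever $\ell\ge\log N/N$ is good. So some $\ell<\log N/N$ is good, and \eqref{eq:len} proves the theorem.
\end{proof}

\subsection{Unison}

\begin{proof}[Proof of proposition \ref{pro:uni}]
a) After a common onset $s$, all cells read $m=N-1$ and stop together. Their thresholds are $V(s)+k(N-1)+\tau_j$. Cell $1$ starts first, with $a=0$, and its avalanche contains all cells exactly when \eqref{eq:maj} holds.

b) Choose $\gamma>0$ with $\gamma\le\tau_j-\tau_1\le h(j-1)-\gamma$ for all $j\ge2$. Let the onsets $s_i$ have minimum $u$ and maximum $u+w$, and put $v_i=d_i-k(N-1)$. A cell with the smallest $d_i$ receives the full delay, so $u\le v_i\le u+w$. Since $w+\alpha+\eta<\tau_1$, all cells stop before any starts again.

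Subtract $\tau_1+k(N-1)$ from the next onsets. The results are the coordinates of $Q$ at the vector $(v_j+\tau_j-\tau_1)_j$, provided these coordinates span less than $\alpha$. The smallest is at least $\min(v_1,u+\gamma)$. By \eqref{eq:Q} with the sequence $1,2,\dots$, the largest is at most $\max(v_1,u+w-\gamma)$. So they span at most $\max(w-\gamma,0)$, and the proviso holds. After finitely many cycles the span is zero.
\end{proof}

From now on the hypotheses of theorem \ref{the:dark} are in force. Then \eqref{eq:law} gives $s\le d\le s+\delta/2$, and cells in one avalanche have the same $d$.

Number the onsets in the order in which they occur. Onset $n$ takes place at time $x_n$, belongs to cell $c(n)$ and is due to the threshold $T_n$. The first onset of an avalanche is its \emph{leader}, and the others are \emph{followers}. Between avalanches $t+ha$ has no upward jumps. So a leader at a positive time satisfies $T_n=x_n+ha$, where $a$ counts the cells active when its avalanche begins.

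\begin{lemma}[Offsets before an avalanche]\label{lem:off}
If an avalanche occurs at time $z$ and $0\le t<z$, then fewer than $(z-t)/h$ offsets occur in $(t,z]$.
\end{lemma}

\begin{proof}
First suppose that there is no onset in $(t,z)$. Let $a(t)$ count the active cells after all events at time $t$. The threshold $z+ha$ of the leader has not yet been reached, so $t+ha(t)<z+ha$. The number of offsets in $(t,z]$ is $a(t)-a$, which proves this case. In general, divide $(t,z]$ at the avalanches and add.
\end{proof}

We say that cell $i$ \emph{passes} cell $j$ at an onset of $i$ if the next onset of $i$ precedes the next onset of $j$. An onset is \emph{regular} if no cell is passed at it.

\begin{lemma}[Regular stretches]\label{lem:reg}
There is $R\le CN^4\tau_N/\delta$, with $C$ absolute, such that after any $R$ consecutive regular onsets the collection is in unison for all later time.
\end{lemma}

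\begin{proof}
After a regular onset $n$, the same cell does not start again before onset $n+N$. In a stretch of regular onsets, any $N$ consecutive onsets therefore belong to different cells, and $c(n+N)=c(n)$. We divide the stretch into rounds of $N$ onsets. In each step below we discard a bounded number of rounds at both ends of the part considered, so that all indices used lie in it.

\emph{Step 1: followers remain followers.} Let $n$ be a follower with leader $l$. Then $T_n\le T_l+h(n-l)$. These thresholds were set by the onsets at $x_{n-N}\ge x_{l-N}$, so
\[
\tau_{c(n)}-\tau_{c(l)}\le h(n-l)+\delta/2 .
\]
Since $1\le n-l<N$, the definition of $\delta$ improves this to $\tau_{c(n)}-\tau_{c(l)}<h(n-l)$. The two cells now receive the same delay, so $T_{n+N}<T_{l+N}+h(n-l)$. This holds for every follower of $l$. Hence the corresponding onsets $n+N$ all lie in the avalanche of $l+N$.

The set of leading cells can thus only shrink, and it changes at most $N-1$ times. It suffices to show that a run of rounds with a constant set of $p$ leading cells either gives unison or has $\cO(N^2\tau_N/\delta)$ rounds. If $p=1$, two successive avalanches contain all cells, and then so do all later ones. Assume therefore that $p\ge2$.

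The cells now form $p$ fixed groups, which start in cyclic order at times $z_1<z_2<\cdots$. For avalanche $q$, let $\sigma_q$ be the period of its leader, $a_q$ the number of cells active when it begins, and $d_q$ its value of $d$. Then
\begin{equation}\label{eq:P}
z_q=d_{q-p}+P_q,\qquad P_q=\sigma_q-ha_q,\qquad z_q\le d_q\le z_q+\delta/2 .
\end{equation}
So $P_q$ is the length of the cycle ending at $z_q$, without its delay. It takes at most $N^2$ values. Values belonging to different groups differ by at least $\delta$.

\emph{Step 2: the longest cycle cannot become shorter.} We claim that
\[
P_q>P_r\ \text{ for all }q<r<q+p\quad\Longrightarrow\quad P_{q+p}\ge P_q .
\]
Suppose instead that $b=a_{q+p}-a_q>0$, and put $t=z_q-hb$. Then $t>z_{q-p}\ge0$, because a cycle lasts at least $\tau_1-ha_q$ and $ha_{q+p}<\tau_1$. By \eqref{eq:P},
\[
z_{q+p}=d_q+P_q-hb\ge t+P_q .
\]
Consider a group that is active when avalanche $q+p$ begins. It started in an avalanche $r$ with $q<r<q+p$, and $d_r+\alpha>z_{q+p}$. Its previous activity began at $z_{r-p}<z_q$ and ended at
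\[
d_{r-p}+\alpha=z_r-P_r+\alpha\ge d_r+\alpha-\tfrac\delta2-(P_q-\delta)>z_{q+p}-P_q\ge t .
\]
Thus at least $a_{q+p}$ activity intervals began before $z_q$ and ended after $t$. At most $a_q$ of them are still running when avalanche $q$ begins. So $(t,z_q]$ contains at least $b=(z_q-t)/h$ offsets. This contradicts lemma \ref{lem:off} and proves the claim.

\emph{Step 3: the run ends.} By step 2, $\Delta_q=\max_{q\le r<q+p}P_r$ is nondecreasing. It takes at most $N^2$ values. While it is constant, it is attained by one and the same group, at every avalanche $q$ of that group. For such $q$ we have $P_{q+1}\le P_q-\delta$, and \eqref{eq:P} gives
\[
z_{q+1}-z_q\le z_{q+1-p}-z_{q-p}-\delta/2 .
\]
These distances lie in $(0,2\tau_N]$. So $\Delta_q$ stays constant for only $\cO(\tau_N/\delta)$ rounds, and the run has $\cO(N^2\tau_N/\delta)$ rounds. There are at most $N$ runs, and each round has $N$ onsets.
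\end{proof}

\begin{proof}[Proof of theorem \ref{the:dark}]
Suppose that $i$ passes $j$ at an onset at time $x$. The new threshold of $i$ is at least $x+\tau_i$. The pending threshold of $j$ is at most $x+\delta/2+\tau_j$, and it is not smaller than that of $i$. So $\tau_i-\tau_j\le\delta/2$, which forces $i<j$.

For $i<j$, consider the sequence of onsets of these two cells alone. It never contains $j$ twice in a row, and it contains $i$ twice in a row once for each pass. Let $\pi_{ij}(t)$ count the passes for which both of these onsets occur by time $t$. Then
\begin{equation}\label{eq:pass}
|X_i(t)-X_j(t)-\pi_{ij}(t)|\le1 .
\end{equation}
At any time at most one further pass per pair is under way.

a) Suppose that the orbit does not end in unison. By lemma \ref{lem:reg}, any $R$ consecutive onsets include a pass. Each cell starts at least once in every time interval of length $2\tau_N$. Hence $\sum_{i<j}\pi_{ij}(t)$ grows at least linearly in $t$. By \eqref{eq:pass} we have $X_i\le X_1+1$ and $X_j\ge X_N-1$, so $\pi_{ij}\le X_1-X_N+3$. Thus $X_1-X_N$ grows at least linearly. The last statement of a) now follows from proposition \ref{pro:uni}.

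b) Nonresonance gives $\tau_{i+1}-\tau_i\le h-\delta$. Suppose that $i$ passes $i+1$. By the bounds above, the threshold of $i+1$ exceeds that of $i$ by at most $h-\delta/2$. So the next onset of $i$ draws $i+1$ into the same avalanche. From then on their thresholds differ by $\tau_{i+1}-\tau_i\in(0,h)$, and they always start together. This is the analogue of absorption in \cite{ms,bot,su}.

Hence $i$ passes $i+1$ at most once. By \eqref{eq:pass}, $X_i-X_{i+1}\le2$, and so $\pi_{ij}\le2(j-i)+1$ for all $i<j$. The whole orbit therefore has fewer than $N^3$ onsets that are not regular. Among the first $N^3R$ onsets there are thus $R$ consecutive regular ones, and lemma \ref{lem:reg} gives unison. Every time interval of length $2\tau_N$ contains at least $N$ onsets, so this happens by time $2\tau_NN^2R=\cO(N^6\tau_N^2/\delta)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{akh} M. Akhmet, Analysis of biological integrate-and-fire oscillators, arXiv:1011.5632.

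\bibitem{bbegh} D.G.M. Beersma, H.W. Broer, K. Efstathiou, K.A. Gargar and I. Hoveijn, Pacer cell response to periodic Zeitgebers, arXiv:1011.2435.

\bibitem{bbhd} D.G.M. Beersma, B.A.D. van Bunnik, R.A. Hut and S. Daan, Emergence of circadian and photoperiodic system level properties from interactions among pacemaker cells, \emph{J. Biol. Rhythms} 23 (2008), 362--373.

\bibitem{bgh} G. Bordyugov, A.E. Granada and H. Herzel, How coupling determines the entrainment of circadian clocks, arXiv:1107.5137.

\bibitem{bot} S. Bottani, Synchronization of integrate and fire oscillators with global coupling, arXiv:cond-mat/9607056.

\bibitem{ct} M.G. Crandall and L. Tartar, Some relations between nonexpansive and order preserving mappings, \emph{Proc. Amer. Math. Soc.} 78 (1980), 385--390.

\bibitem{dan} H.E. Daniels, The statistical theory of the strength of bundles of threads I, \emph{Proc. Roy. Soc. London A} 183 (1945), 405--435.

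\bibitem{enr} J.T. Enright, Temporal precision in circadian systems: a reliable neuronal clock from unreliable components?, \emph{Science} 209 (1980), 1542--1545.

\bibitem{kee} J.P. Keener, Chaotic behavior in piecewise continuous difference equations, \emph{Trans. Amer. Math. Soc.} 261 (1980), 589--604.

\bibitem{mas} P. Massart, The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality, \emph{Ann. Probab.} 18 (1990), 1269--1283.

\bibitem{ms} R.E. Mirollo and S.H. Strogatz, Synchronization of pulse-coupled biological oscillators, \emph{SIAM J. Appl. Math.} 50 (1990), 1645--1662.

\bibitem{ok} K.P. O'Keeffe, Arithmetic of the sync basin for pulse-coupled oscillators, arXiv:2609.01668.

\bibitem{su} W. Senn and R. Urbanczik, Similar nonleaky integrate-and-fire neurons with instantaneous couplings always synchronize, \emph{SIAM J. Appl. Math.} 61 (2000), 1143--1155.

\end{thebibliography}

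\end{document}
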